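# Connected Components and Local Maxima in the Smooth Characterization of the Structured Singular Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan and Tits expressed the structured singular value, for $m$ nonrepeated full complex blocks, as the maximum of a smooth function under $m$ equality constraints. We ask into how many pieces the feasible set of their problem can break. It is shown that the number of connected components is bounded in terms of $m$ alone. Its largest value, over all block sizes and all matrices, is exactly $2^{\lfloor m/2\rfloor}+2^{\lfloor (m-1)/2\rfloor}-1$. For blocks of equal size the largest value is $m$. The same numbers give the largest number of annuli filled by the eigenvalues of $UM$ as $U$ ranges over the block-diagonal unitary matrices. Finally, local maxima are counted as connected sets of local maximizers. With at most two blocks, each component carries exactly one. With three or more blocks, their number has no bound in terms of $m$.

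## 1. Introduction and preliminaries

The structured singular value $\mu(M)$ of Doyle [1] measures robustness against block-diagonal perturbations; see [3] for a survey. Fan and Tits [2] showed that it is the optimal value of a smooth problem with equality constraints, and proposed to solve that problem by a local method. In their random trials the method missed the global maximum roughly once in ten, even with only two blocks. A local maximizer that is not global can arise in two ways: the feasible set may be disconnected, or the objective may have several local maxima on one component. In this paper we determine exactly how many components there can be, and for which numbers of blocks the number of local maxima is bounded.

We know of no earlier count of these components. General results on sets defined by few quadratic conditions [4], [5] give bounds of the form $n^{O(m)}$ for $n\times n$ matrices, and a simple eigenvalue count (Proposition 2.1) gives the bound $n$. Both grow with the block sizes. For one block, the eigenvalues of $UM$, with $U$ unitary, fill a single annulus. This follows from Horn's theorem [6], and the single ring theorem [7] is its counterpart for random $U$. Local nonglobal solutions of real homogeneous quadratic problems with at most two constraints are studied in [8]. The winding numbers used below are modeled on the order map for amoebas [9], and the doubling construction of Section 3 is in the spirit of Zadeh's networks [10].

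Our notation follows [2]. A *block-structure* of size $m$ is an $m$-tuple $k=(k_1,\dots,k_m)$ of positive integers, with sum $n$. The matrix $P_i$ projects $\mathbb C^n$ onto the $i$th block of coordinates, and $\mathcal U$ is the group of matrices $\mathrm{diag}(U_1,\dots,U_m)$ with $U_i$ unitary of order $k_i$. Norms of vectors are Euclidean, and $^H$ denotes the conjugate transpose.

**Definition 1.1.** The *feasible set* of $M\in\mathbb C^{n\times n}$ is

$$F(M)=\{x\in\mathbb C^n \mid \|x\|=1,\ \ \|P_iMx\|=\|Mx\|\,\|P_ix\|,\ i=1,\dots,m\}. \tag{1.1}$$

The *value* of $x\in F(M)$ is $\|Mx\|$, and $\Gamma(M)$ is the set of all values.

**Fact 1.1** ([2, Theorem 2.1]).

$$\mu(M)=\max_{x\in F(M)}\|Mx\|. \tag{1.2}$$

The set $F(M)$ is compact and semialgebraic, so it has finitely many connected components. We will often use the following observation: if $x\neq0$ and $\|P_iMx\|=\gamma\|P_ix\|$ for all $i$, then $x/\|x\|$ is feasible, with value $\gamma$.

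In Section 2, the components are shown to determine a walk on the cube $\{0,1\}^m$. In Section 3, the longest such walk is found and is realized by a matrix. Local maxima are treated in Section 4. Most proofs are deferred to Appendices A, B and C, which serve Sections 2, 3 and 4 respectively.

## 2. Structure of the feasible set

We first relate components to eigenvalues.

**Proposition 2.1.** Let $C_1,\dots,C_L$ be the components of $F(M)$.

(a) $F(M)$ is the set of unit eigenvectors of the matrices $UM$, $U\in\mathcal U$. The eigenvalues of these matrices fill the set $\{\lambda\in\mathbb C\mid |\lambda|\in\Gamma(M)\}$.

(b) The unit eigenvectors for a given eigenvalue of $UM$ all lie in one component. The number $d_l$ of eigenvalues thus attached to $C_l$, counted with algebraic multiplicity, is positive and does not depend on $U$.

(c) If $M'$ is close enough to $M$, then $F(M')$ has at least $L$ components.

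In particular, every component contains an eigenvector of $M$, and $d_1+\dots+d_L=n$. The next theorem places strong restrictions on the $d_l$.

**Theorem 2.1.** Let $M$ be invertible. Let $\beta_l$ be the largest value on $C_l$, and number the components so that $\beta_1\ge\dots\ge\beta_L$. Then there are vectors

$$s_0=(0,\dots,0),\quad s_1,\ \dots,\ s_{L-1},\quad s_L=(1,\dots,1)$$

in $\{0,1\}^m$ such that, for $l=1,\dots,L$,

$$d_l=k^T(s_l-s_{l-1}), \tag{2.1}$$

$$d_l\ge k_i\quad\text{whenever } s_l \text{ and } s_{l-1} \text{ differ in entry } i. \tag{2.2}$$

**Corollary 2.1.** For every $M$, the set $F(M)$ has at most $n/\min_ik_i$ components. For blocks of equal size, the largest possible number is $m$.

*Proof.* By Proposition 2.1(c) we may assume $M$ invertible. Since $d_l>0$, we have $s_l\neq s_{l-1}$, and (2.2) gives $d_l\ge\min_ik_i$. The matrix $M=\sum_i iP_i$ has $\Gamma(M)=\{1,\dots,m\}$, so $m$ components do occur. ∎

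**Corollary 2.2.** Number eigenvalues by nonincreasing modulus, and suppose that

$$|\lambda_p(UM)|>|\lambda_{p+1}(UM)|\quad\text{for all }U\in\mathcal U. \tag{2.3}$$

Then $p$ is a sum of some of the block sizes.

*Proof.* Condition (2.3) survives small perturbations, so we may assume $M$ invertible. The pairs $(U,\lambda)$ attached to a component form a connected set (Appendix A). Hence each component receives its eigenvalues either only from the first $p$ or only from the others.

Take a component of the second kind, and a matrix $U$ at which its largest value is attained. For this $U$, every component of the first kind has an eigenvalue of larger modulus. So the components of the first kind are $C_1,\dots,C_l$ for some $l$, and $p=d_1+\dots+d_l=k^Ts_l$. ∎

For example, if no matrix $UM$ has an eigenvalue on the unit circle, then the number of eigenvalues outside the circle is a sum of block sizes.

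**Remark 2.1.** The absence of repeated blocks is essential. If $\mathcal U$ is replaced by the unimodular multiples of the identity, the eigenvalues of $UM$ can fill $n$ distinct circles.

## 3. The largest number of components

Let $N_0=1$ and

$$N_m=2^{\lfloor m/2\rfloor}+2^{\lfloor (m-1)/2\rfloor},\qquad m\ge1. \tag{3.1}$$

Our main result is the following.

**Theorem 3.1.** For every block-structure of size $m$ and every $M$, the set $F(M)$ has at most $N_m-1$ connected components. For every $m$ there are a block-structure of size $m$ and a matrix $M$ for which $\Gamma(M)$ consists of $N_m-1$ disjoint compact intervals (possibly points), so that the bound is attained.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $N_m-1$ | 1 | 2 | 3 | 5 | 7 | 11 | 15 | 23 | 31 | 47 |

By Proposition 2.1(a), $N_m-1$ is also the largest number of disjoint annuli making up the union of the spectra of the matrices $UM$. The upper bound rests on a combinatorial estimate.

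**Proposition 3.1.** Let $k_1,\dots,k_m>0$ and $s_0,\dots,s_L\in\{0,1\}^m$. Suppose that, for every $l$, we have $s_l\ne s_{l-1}$, and $k^T(s_l-s_{l-1})\ge k_i$ for each entry $i$ in which these two vectors differ. Then $L\le N_m-1$.

For the lower bound, say that $M$ *has $L$ separated levels* if there are numbers $0<g_0<\dots<g_L$, none in $\Gamma(M)$, such that each interval $(g_{l-1},g_l)$ contains the modulus of an eigenvalue of $M$. In that case $\Gamma(M)$, and hence $F(M)$, has at least $L$ components.

**Proposition 3.2.** Suppose that $M$ has $L\ge1$ separated levels with respect to $(k_1,\dots,k_m)$. Then, for all large $t$,

$$M_t=\begin{bmatrix}(t+t^{-2})M&0&tM\\ I_n&0&I_n\\ 0&I_n&0\end{bmatrix} \tag{3.2}$$

has $2L+1$ separated levels with respect to $(k_1,\dots,k_m,n,n)$.

*Proof of Theorem 3.1.* The upper bound follows from Proposition 2.1(c), Theorem 2.1 and Proposition 3.1.

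With scalar blocks, the matrices $[1]$ and $\mathrm{diag}(1,2)$ have $N_1-1=1$ and $N_2-1=2$ separated levels. Since $N_{m+2}-1=2(N_m-1)+1$ for $m\ge1$, Proposition 3.2 supplies an example for every $m$. ∎

**Remark 3.1.** These examples remain examples under small perturbations of $M$. They are also entrywise nonnegative, and for such matrices $\mu$ equals its diagonal scaling upper bound [11]. Thus (1.2) can have exponentially many components, with disjoint ranges of values, even when the convex bound is exact.

## 4. Local maximizers

Local maximizers of (1.2) are never isolated, since $x$ may be multiplied by a unimodular number. We count them as follows.

**Definition 4.1.** A *peak* is a connected component of a level set $\{x\in F(M)\mid \|Mx\|=\gamma\}$ all of whose points are local maximizers of (1.2).

A local maximizer that is strict up to unimodular multiples determines a peak. Every component of $F(M)$ contains a peak, at its largest value.

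**Theorem 4.1.** If $m\le2$, each component of $F(M)$ contains exactly one peak, namely the set of points at which its largest value is attained. In particular, there are at most $m$ peaks.

**Theorem 4.2.** For every $m\ge3$ and every $r$, there are a block-structure of size $m$ and a matrix $M$ for which (1.2) has at least $r$ peaks.

With two blocks, then, a nonglobal peak exists only if the feasible set is disconnected. With three blocks there are at most three components, but a single one can hold arbitrarily many peaks.

## Appendix A

*Proof of Proposition 2.1.* If $UMx=\lambda x$ and $\|x\|=1$, then $\|P_iMx\|=|\lambda|\,\|P_ix\|$ for all $i$, so $x$ is feasible with value $|\lambda|$. Conversely, if $x$ is feasible with value $\gamma$, choosing one block at a time gives $U_0\in\mathcal U$ with $U_0Mx=\gamma x$. Multiplying $U_0$ by unimodular numbers completes the proof of (a).

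Define the compact sets

$$Y_l=\{(U,\lambda)\in\mathcal U\times\mathbb C\mid UMx=\lambda x\text{ for some }x\in C_l\}.$$

They are disjoint, because the unit sphere of an eigenspace is a connected subset of $F(M)$.

They are also connected. Indeed, fix $x\in C_l$ with value $\gamma$. If $\gamma=0$, the pairs $(U,\lambda)$ with $UMx=\lambda x$ form the set $\mathcal U\times\{0\}$. If $\gamma>0$, they are the pairs $(\theta WU_0,\theta\gamma)$ with $|\theta|=1$, $W\in\mathcal U$ and $Wx=x$, and these $W$ form a product of unitary groups. In both cases the set of pairs is connected. So the compact set of triples $(U,\lambda,x)$ with $x\in C_l$ and $UMx=\lambda x$ projects onto $C_l$ with connected fibers. It is therefore connected, and so is its image $Y_l$.

Thus the $Y_l$ are the components of the zero set of $\chi(U,\lambda)=\det(\lambda I-UM)$. Let $\chi_l(U,\cdot)$ be the monic factor of $\chi(U,\cdot)$ collecting the roots $\lambda$ with $(U,\lambda)\in Y_l$. By continuity of eigenvalues, the degree of $\chi_l$ is locally constant in $U$ and its coefficients are continuous. Since $\mathcal U$ is connected, (b) follows.

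For (c), take disjoint open neighborhoods of the $Y_l$. If $M'$ is close to $M$, the zero set for $M'$ lies in their union and meets each of them. ∎

Fix an index $i$. Let $\hat Y_l$ be the set of pairs obtained from those of $Y_l$ by replacing the $i$th block of $U$ with an arbitrary unitary matrix. It is compact and connected, and $|\lambda|\le\beta_l$ on it.

**Lemma A.1.** The sets $\hat Y_1,\dots,\hat Y_L$ are pairwise disjoint.

*Proof.* Let $UMx=\lambda x$ and $U'Mx'=\lambda x'$, where $x,x'$ are unit vectors and $U,U'$ differ only in block $i$. We must show that $x$ and $x'$ lie in one component. This is clear if they are linearly dependent, so suppose they are not.

Both lie in the subspace

$$E=\{y\mid P_j(UMy-\lambda y)=0\text{ for all }j\ne i\},$$

and both are null vectors of the Hermitian matrix $H=M^HP_iM-|\lambda|^2P_i$, that is, $x^HHx=x'^HHx'=0$. Every unit vector $y\in E$ with $y^HHy=0$ is feasible.

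Multiply $x'$ by a unimodular number so that $\mathrm{Re}\,x^HHx'=0$. The segment from $x$ to $x'$ then consists of nonzero null vectors in $E$. Normalizing it gives a path in $F(M)$. ∎

*Proof of Theorem 2.1.* For a unit vector $v$ in the range of $P_i$ and for $|\theta|=1$, let

$$R_v(\theta)=I+(\theta-1)vv^H\in\mathcal U.$$

For $(U,\lambda)\notin\hat Y_l$, let $\omega_l(U,\lambda)$ be the winding number about $0$ of the loop

$$\theta\mapsto\chi_l(R_v(\theta)U,\lambda).$$

This integer is locally constant off $\hat Y_l$. It does not depend on $v$, which ranges over a connected set, and it is zero for $|\lambda|>\beta_l$.

Since $M$ is invertible, the connected set $\mathcal U\times\{0\}$ misses $\hat Y_l$. Let $e_{li}$ be the value of $\omega_l$ on it. Doing this for every $i$, put

$$e_l=(e_{l1},\dots,e_{lm}),\qquad s_l=e_1+\dots+e_l.$$

The product of the $\chi_l(R_v(\theta)U,0)$ is $\theta\det(-UM)$, so $s_L=(1,\dots,1)$.

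*Step 1: (2.1) holds.* The connected set $Y_l$ is invariant under $(U,\lambda)\mapsto(\theta U,\theta\lambda)$. Hence $\chi_l(\theta I,0)=\theta^{d_l}\chi_l(I,0)$.

Restrict $U\mapsto\chi_l(U,0)$ to the torus of diagonal unitary matrices. The winding number along the loop $\theta I$ is the sum of those along the $n$ coordinate circles. Each of the $k_i$ circles in block $i$ contributes $e_{li}$. Thus $d_l=k^Te_l$.

*Step 2: (2.2) holds.* Suppose that $d_l<k_i$, and fix $U$. Let $\Pi$ be the spectral projection of $UM$ for the roots of $\chi_l(U,\cdot)$. Its rank is $d_l$, so $\Pi v=0$ for some unit vector $v$ in the range of $P_i$. Then

$$\Pi\,R_v(\theta)UM=\Pi\,UM=UM\,\Pi .$$

So $R_v(\theta)UM$ induces, on the quotient by $\ker\Pi$, a map with characteristic polynomial $\chi_l(U,\cdot)$. Hence $\chi_l(U,\cdot)$ divides $\chi(R_v(\theta)U,\cdot)$.

For each root $\lambda$ of $\chi_l(U,\cdot)$, the pair $(R_v(\theta)U,\lambda)$ lies in $\hat Y_l$. By Lemma A.1, it can belong to no $Y_h$ other than $Y_l$. Therefore $\chi_l(U,\cdot)$ divides $\chi_l(R_v(\theta)U,\cdot)$, and the two polynomials, being monic of the same degree, are equal. The loop defining $e_{li}$ is thus constant, and $e_{li}=0$.

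*Step 3: $s_l\in\{0,1\}^m$.* Fix $i$. The function $\chi(R_v(\theta)U,\lambda)$ is affine in $\theta$, since $\theta$ enters through a term of rank one. Consequently

$$\omega_1+\dots+\omega_L\in\{0,1\}\quad\text{outside }\hat Y_1\cup\dots\cup\hat Y_L. \tag{A.1}$$

It suffices to prove that $e_{1i}+\dots+e_{li}\in\{0,1\}$ for those $l$ with $e_{li}\ne0$. Let $\Omega_0$ and $\Omega_\infty$ be the components of $(\mathcal U\times\mathbb C)\setminus\hat Y_l$ that contain $\mathcal U\times\{0\}$ and $\mathcal U\times\{|\lambda|>\beta_l\}$ respectively. They are distinct, since $\omega_l$ equals $e_{li}$ on the first and $0$ on the second. As $\mathcal U\times\mathbb C$ is connected and locally connected, $\Omega_0$ has a boundary point $z\in\hat Y_l$. We evaluate the other functions $\omega_h$ at $z$.

Let $h>l$, and take $(U,\lambda)\in Y_l$ with $|\lambda|=\beta_l\ge\beta_h$. The ray $\{(U,\tau\lambda)\mid\tau\ge1\}$ and the set $\hat Y_l$ form a connected set that misses $\hat Y_h$. Hence $\omega_h(z)=0$.

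Let $h<l$. The corresponding ray from a point of $Y_h$ with $|\lambda|=\beta_h\ge\beta_l$ misses $\hat Y_l$, and so $\hat Y_h\subset\Omega_\infty$. The connected set $\Omega_0\cup\{z\}$ therefore misses $\hat Y_h$. Hence $\omega_h(z)=e_{hi}$.

At points of $\Omega_0$ close to $z$, the sum in (A.1) thus equals $e_{1i}+\dots+e_{li}$. ∎

## Appendix B

Let $u_j=N_{j+1}-N_j$. The sequences $(N_j)$ and $(u_j)$, $j\ge0$, begin $1,2,3,4,6,8,12$ and $1,1,1,2,2,4,4$. From (3.1),

$$N_{j+2}\ge2N_j,\qquad N_j/3\le u_j\le N_j,\qquad u_j\le u_{j+1},\qquad N_j\ge\max(j+1,\,2j-2). \tag{B.1}$$

It follows that

$$N_{m-3}\le N_{m+1}/4\le u_m\quad(m\ge3),\qquad qN_{m-q}\le N_m\quad(4\le q\le m). \tag{B.2}$$

The last inequality holds for $q=4$, and extends to larger $q$ because $N_{j+1}\ge\frac43N_j$.

Given weights $a_1\ge\dots\ge a_m>0$ and a sequence $s_0,\dots,s_L$ in $\{0,1\}^m$, call $e=s_l-s_{l-1}$ a *step* and $a^Te$ its *weight*. A step is *long* if $e\neq0$ and $a^Te\ge a_i$ whenever $e_i\ne0$. Any other step of nonnegative weight is *short*. After a permutation of the coordinates, Proposition 3.1 is the case $b=0$ of the following lemma.

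**Lemma B.1.** If no step has negative weight and $b$ steps are short, then

$$L+1\le N_m+b\,u_m. \tag{B.3}$$

*Proof.* We use induction on $m$. For $m=0$ all steps are short and (B.3) is an equality. Let $m\ge1$.

Suppose that deleting the first $q\ge1$ coordinates leaves $c$ steps of negative weight and $b'$ short steps. Cut the sequence at the negative steps and apply the induction hypothesis to each piece. This gives

$$L+1\le(1+c)N_{m-q}+b'u_{m-q}\le(1+c+b')N_{m-q}. \tag{B.4}$$

Let $T_q$ be the number of long steps that change at least one of the first $q$ coordinates, with $T_0=0$. All other long steps remain long after the deletion, so

$$L+1\le(1+T_q+b)N_{m-q}. \tag{B.5}$$

*Step 1: deleting one coordinate.* Suppose that the first coordinate is raised by $\alpha$ long steps and $\alpha'$ short steps, and is lowered by $\delta$ short steps. After its deletion, every step that lowered it has weight at least $a_1$ and is long. Every long step that raised it has nonnegative weight. Steps that left it unchanged keep their type.

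By (B.4), and since $u_{m-1}\le N_{m-1}\le u_{m-1}+u_m$,

$$\begin{aligned}L+1&\le(1+\alpha')N_{m-1}+(\alpha+b-\alpha'-\delta)u_{m-1}\\&\le N_{m-1}+(\alpha+\alpha'-\delta)u_{m-1}+b\,u_m .\end{aligned}$$

This proves (B.3) if $\alpha+\alpha'-\delta\le1$.

Otherwise the first coordinate is raised at least twice. As raising and lowering alternate, some long step $e^*$ lowers it. We may therefore assume that

$$T_1\ge1,\qquad T_1+b\ge3.$$

We may also assume that $T_m\ge N_m$, since $L=T_m+b$.

*Step 2: deleting three or more coordinates.* A long step whose first changed coordinate is $q$ has weight at least $a_q$. The total weight of all steps is at most $\sum_qa_q$. Hence

$$\sum_{q=1}^m(T_q-T_{q-1})a_q\le\sum_{q=1}^ma_q. \tag{B.6}$$

With $a_{m+1}=0$, summation by parts gives

$$\sum_{q=1}^m(T_q-q)(a_q-a_{q+1})\le0.$$

The last term is positive, because $T_m\ge m+1$. So $T_q\le q-1$ for some $q$, necessarily $q\ge2$. For this $q$, (B.5) gives $L+1\le(q+b)N_{m-q}$.

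If $q\ge4$, then (B.3) follows from (B.2). If $q=3$, then $T_1\le2$, so $b\ge1$, and

$$L+1\le4N_{m-3}+(b-1)N_{m-3}\le N_{m+1}+(b-1)u_m=N_m+b\,u_m .$$

*Step 3: the remaining case.* We now have $T_1=T_2=1$ and $T_q\ge q$ for all $q\ge3$. The step $e^*$ is the only long step that changes one of the first two coordinates, and

$$\sum_{q\ge3}a_qe^*_q\ge2a_1-a_2\ge a_1. \tag{B.7}$$

So $m\ge3$, and $e^*$ remains long when two coordinates are deleted. By (B.4),

$$L+1\le(1+b)N_{m-2}\le(1+b)N_m/2.$$

Since $u_m\ge N_m/3$, this proves (B.3) for $b\le3$.

Let $b\ge4$. By (B.7), $a_2\le\sum_{q\ge3}a_q$, so (B.6) yields

$$\sum_{q\ge3}(T_q-T_{q-1})a_q\le2\sum_{q\ge3}a_q .$$

Summing by parts again,

$$\sum_{q=3}^m(T_q-2q+3)(a_q-a_{q+1})\le0.$$

The last term is positive, because $T_m\ge2m-2$. Hence $T_q\le2q-4$ for some $q\ge3$, and in fact $q\ge4$ because $T_3\ge3$. By (B.5), (B.2) and (B.1),

$$L+1\le2qN_{m-q}+(b-3)N_{m-q}\le2N_m+(b-3)u_m\le N_m+b\,u_m .\qquad∎$$

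*Proof of Proposition 3.2.* Write $x=(x_0,x_1,x_2)$ with $x_0,x_1,x_2\in\mathbb C^n$, and let $z=x_0+x_2$. Then

$$M_tx=\big(M(tz+t^{-2}x_0),\ z,\ x_1\big).$$

Suppose that $x$ is feasible with value $\gamma\ne1$. The last two constraints give

$$\|z\|=\gamma\|x_1\|=\gamma^2\|x_2\|.$$

If $x_0$ were zero, this would force $x=0$. So we may rescale $x$ to have $\|x_0\|=1$, and then $|\gamma^2-1|\,\|x_2\|\le1$. The other constraints read

$$\|P_iM(tz+t^{-2}x_0)\|=\gamma\|P_ix_0\|,\qquad i=1,\dots,m. \tag{B.8}$$

Let $g$ be one of $g_0,\dots,g_L$, and let $t\to\infty$.

If $\gamma=tg$, then $x_2=O(t^{-2})$, and so $t^{-1}(tz+t^{-2}x_0)=x_0+o(1)$.

If $\gamma=t^{-2}g$, then $z=O(t^{-4})$, and so $t^2(tz+t^{-2}x_0)=x_0+o(1)$.

In either case, if $\gamma\in\Gamma(M_t)$ for arbitrarily large $t$, a limit point of $x_0$ in (B.8) shows that $g\in\Gamma(M)$. This is false. So for large $t$, none of the $2L+2$ numbers

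$$t^{-2}g_0<\dots<t^{-2}g_L<tg_0<\dots<tg_L \tag{B.9}$$

lies in $\Gamma(M_t)$.

Now let $Mv=\nu v$ with $v\neq0$ and $\nu\ne0$. The vector $((\lambda^2-1)v,\ \lambda v,\ v)$ is an eigenvector of $M_t$, with eigenvalue $\lambda$, whenever

$$\lambda^3-\lambda=\nu\big((t+t^{-2})\lambda^2-t^{-2}\big).$$

Substitute $\lambda=t\xi$, $\lambda=t^{-1}\xi$ and $\lambda=t^{-2}\xi$ in turn. After normalization, the equation tends to $\xi^3=\nu\xi^2$, $-\xi=\nu\xi^2$ and $\xi=\nu$ respectively. By Hurwitz's theorem, there are roots asymptotic to

$$t\nu,\qquad -t^{-1}\nu^{-1},\qquad t^{-2}\nu.$$

Take one $\nu$ from each level of $M$. For large $t$, each of the $2L+1$ intervals in (B.9) then contains the modulus of an eigenvalue of $M_t$. ∎

## Appendix C

*Proof of Theorem 4.1.* We use the reduction to two dimensions familiar from the Toeplitz–Hausdorff theorem. Let $K$ be a peak in the level set $F_\gamma$, and let $x\in K$. We first show that $K=F_\gamma$.

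Unimodular multiples of $x$ lie in $K$, so let $y\in F_\gamma$ be independent of $x$. For $\zeta\in\mathbb C$ and $\sigma\in\mathbb R$, put

$$h_i(\zeta,\sigma)=\|P_iM(x+\zeta y)\|^2-\sigma\|P_i(x+\zeta y)\|^2 .$$

Since $x,y\in F_\gamma$, we have $h_i(\zeta,\gamma^2)=\mathrm{Re}(\alpha_i\zeta)$ for some $\alpha_i\in\mathbb C$.

Suppose that $m=2$ and that $\alpha_1,\alpha_2$ are independent over $\mathbb R$. The implicit function theorem then gives solutions of $h_1=h_2=0$ with $\sigma>\gamma^2$ and $\zeta$ arbitrarily small. This is impossible, as $x$ is a local maximizer.

Hence there is $\zeta_0\ne0$ with $\mathrm{Re}(\alpha_i\zeta_0)=0$ for all $i$. The vectors $x+\tau\zeta_0y$, $\tau\ge0$, once normalized, form a path in $F_\gamma$ that tends to a unimodular multiple of $y$. So $y\in K$.

Every point of $F_\gamma$ is therefore a local maximizer. By compactness, $\Gamma(M)$ misses some interval $(\gamma,\gamma+\epsilon)$. Thus $\gamma$ is the largest value on the component containing $K$, and $K$ is the set where it is attained. Finally, $N_m-1=m$ for $m\le2$, so Theorem 3.1 gives the count. ∎

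To prove Theorem 4.2, we first build a problem on Hermitian forms with many local maxima. Fix $r$, let $R\geq 2$, and put $w_l=R^{4^l}$ for $l=1,\dots,r$. For $z=(t,y)\in\mathbb C\times\mathbb C^r$, define

$$c_1(z)=\|y\|^2-|t|^2,\qquad c_2(z)=\mathrm{Im}\Big(\bar t\sum_lw_ly_l\Big),$$

$$a(z)=2\,\mathrm{Re}\Big(\bar t\sum_lw_ly_l\Big)+\sum_l(2w_l-l\,w_l^3)|y_l|^2,\qquad b(z)=\sum_lw_l^3|y_l|^2-\tfrac12c_1(z).$$

The form $b$ is positive definite. Let

$$Z=\{z\mid b(z)=1,\ c_1(z)=c_2(z)=0\},\qquad O_j=\{z\mid \mathrm{Re}(\bar t\,y_j)<-\tfrac34|t|^2\}.$$

On $Z$ we have $\|y\|=|t|\ne0$, so the closures $\bar O_1,\dots,\bar O_r$ meet $Z$ in disjoint sets. Let $z_j$ be the point with $t=-y_j=w_j^{-3/2}$ and all other entries zero. It lies in $Z\cap O_j$, and $a(z_j)=-j$.

**Lemma C.1.** If $R$ is large enough, then $a<-j$ on $Z\cap\partial O_j$ for $j=1,\dots,r$.

*Proof.* Suppose that this fails for some $j$, along a sequence $R\to\infty$. Dividing by $t$, we obtain vectors $y$ with

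$$\|y\|=1,\qquad \mathrm{Re}\,y_j=-\tfrac34,\qquad \mathrm{Im}\sum_l\eta_l=0,\qquad\sum_lA_l\ge0,$$

where $\eta_l=w_ly_l/w_j$ and

$$A_l=2\,\mathrm{Re}\,\eta_l+\frac{2w_l+(j-l)w_l^3}{w_j}\,|y_l|^2 .$$

The last of the four conditions is the inequality $a+jb\ge0$, divided by $w_j$.

For $l<j$ we have $w_j\ge w_l^4$, so $\eta_l\to0$ and $A_l\to0$. For $l=j$ we have $A_j=-\frac38+2(\mathrm{Im}\,y_j)^2$, which is bounded. For $l>j$ and large $R$,

$$A_l\le2|\eta_l|-R|\eta_l|^2\le1/R .$$

Since $\sum_lA_l\ge0$, the terms with $l>j$ are bounded below, which forces $\eta_l\to0$. Hence

$$\mathrm{Im}\,y_j=-\sum_{l\ne j}\mathrm{Im}\,\eta_l\to0,$$

and $\limsup\sum_lA_l\le-\frac38$. This is a contradiction. ∎

*Proof of Theorem 4.2.* Appending zero scalar blocks does not change the feasible points of positive value. So it suffices to find $r$ peaks of positive value for $m=3$. The construction reverses Doyle's passage from a matrix to a family of Hermitian forms [1], [3].

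Fix $R$ as in Lemma C.1, and choose coordinates on $\mathbb C^{r+1}$ in which $b(z)=\|z\|^2$. Let $A$ be the Hermitian matrix of $a$. Let $G_1,G_2$ be positive multiples of the matrices of $c_1,c_2$, so small that $G_1$, $G_2$ and $G_3=-G_1-G_2$ have norm at most $1/6$. For small $\epsilon>0$, put

$$W_i=\Big(\tfrac13(I+\epsilon A)+G_i\Big)^{1/2},\qquad V=\frac1{\sqrt3}\begin{bmatrix}I\\I\\I\end{bmatrix},\qquad M_\epsilon=\begin{bmatrix}W_1\\W_2\\W_3\end{bmatrix}V^H,$$

with block-structure $(r+1,r+1,r+1)$.

For a unit vector $x$, let $z=V^Hx$. Then $\|z\|\le1$, with equality only if $x=Vz$, and

$$\|M_\epsilon x\|^2=\|z\|^2+\epsilon\,a(z). \tag{C.1}$$

The vector $x$ is feasible if and only if

$$\big(\|P_ix\|^2-\tfrac13\big)\|M_\epsilon x\|^2=z^HG_iz,\qquad i=1,2,3. \tag{C.2}$$

Consider the compact sets

$$X_j=\{x\in F(M_\epsilon)\mid \|M_\epsilon x\|^2\ge1-\epsilon j,\ \ V^Hx\in\bar O_j\}.$$

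By (C.1) and (C.2), $X_j$ contains $Vz_j$.

Let $x$ be a limit of points of $X_j$ as $\epsilon\to0$, and let $z=V^Hx$. By (C.1), $\|z\|=1$ and $a(z)\ge-j$. So $x=Vz$, and (C.2) gives $z\in Z$. By Lemma C.1, $z\in O_j$. It follows by compactness that, for small $\epsilon$, the sets $X_1,\dots,X_r$ are disjoint and $V^HX_j\subset O_j$.

Fix such an $\epsilon<1/r$, and let $K_j$ be the set of points of largest value in $X_j$. Since $O_j$ is open, any feasible point near $K_j$ whose value is at least that of $K_j$ belongs to $X_j$. So $K_j$ consists of local maximizers, and it is both open and closed in its level set. Each $K_j$ therefore contains a peak, and these $r$ peaks are distinct. ∎
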